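# A Short Proof of Polynomial Convergence for a Bouncy Particle Sampler with Student-t Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bouncy Particle sampler in dimension $d\ge2$, with refresh rate $s/|x|$, on positive $C^1$ target densities whose tails are proportional to $(1+|x|^2)^{-(r+d)/2}$. We give a short proof of the high-dimensional polynomial convergence theorem of Roberts and Rosenthal, in total variation distance and in $f$-norm, using a drift function for which the generator telescopes. The same proof shows that each order $a<r$ is attained once $s$ is large enough, depending on $a$, $r$ and $d$. No order above $r$ is possible.

## 1. Introduction.

The Bouncy Particle sampler [4] is a non-reversible Markov chain Monte Carlo algorithm based on a piecewise-deterministic Markov process (PDMP). It is geometrically ergodic for many light-tailed targets [6]. For targets with polynomial tails, a particle of unit speed can converge at best polynomially, and the problem is to find the order.

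Andrieu, Dobson and Wang [1] obtained subgeometric $L^2$ bounds by hypocoercivity, for refresh rates bounded away from zero. In one dimension, for Student-t tails with $r$ degrees of freedom and no refreshes, the total variation order is exactly $r$; see [13] and [12, Theorem 4]. We do not revisit that case.

Our subject is the multi-dimensional theorem of Roberts and Rosenthal [12, Theorem 8]. It concerns the refresh rate $s/|x|$, and assumes that $d$ is large and $r>(2\pi-1)d$. It states that each order $a<(r+d)\sqrt{2\pi/d}-1$ is attained for a suitable $s$, with corresponding rates in $f$-norm, and that no order above $r$ is attained. The proof selects a drift function which is piecewise linear in the cosine $C$ of the angle between position and velocity. It then tunes three parameters, bounds the generator separately for $C<0$ and $C\ge0$, and estimates a refresh average using the density of $C$ and Stirling's formula. We know of no other proof.

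Here all of those steps are replaced by one identity (Lemma 3). If $L$ describes the effect of motion and reflections on the angular part of the drift function, we take that part to be
$$1+\frac{L1}{s}+\frac{L^21}{s^2}.$$
The generator then telescopes, and its sign is decided by the symmetry of $C$ and the fact that $\mathbf E[C^2]=1/d$. For all $d\ge2$ and $r>0$, this gives each order $a<r$ when $s$ is sufficiently large (Theorem 4), which contains the theorem of [12] (Corollary 5). As in [12], the parameter $s$ is chosen in the proof; our value is larger than theirs.

The expansion is an instance of the classical perturbed test function method [11, 3], which has been used to build drift functions for PDMP in [2]. Similar velocity corrections appear in the drift functions for run-and-tumble equations in [10, 8]. The product form of the drift function, the generator computation at infinity, and the lower bound argument all come from [12], and are proved again below.

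Section 2 defines the process and recalls the general drift criterion. Section 3 computes the generator and proves the telescoping identity, and Section 4 deduces the convergence rates. Section 5 checks non-explosion, stationarity and small sets. Such properties are taken from the literature in [12]; we verify them because the rate $s/|x|$ is unbounded near the origin.

## 2. The Process and the Drift Criterion.

Throughout, $d\ge2$ and $r>0$, and $\pi$ is a positive $C^1$ probability density on $\mathbf R^d$ such that, for some $\Delta<\infty$,
$$\pi(x)\ \propto\ (1+|x|^2)^{-(r+d)/2},\qquad |x|\ge\Delta. \tag{1}$$
(The expression $2\pi$ always has its numerical meaning.) Let $\Psi$ be the uniform distribution on the unit sphere $\mathbf S$, and let $\mu=\pi\times\Psi$.

In state $z=(x,v)$, the position $x$ moves with velocity $v\in\mathbf S$. The velocity jumps in two ways.

- At rate $\lambda(x,v)=[-v\cdot\nabla\log\pi(x)]^+$, it is replaced by its reflection $R_xv$ in the hyperplane orthogonal to $\nabla\pi(x)$.
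- At rate $s/|x|$, it is refreshed by an independent draw from $\Psi$.

Everything below also holds with $R_xv=-v$, the form used in the generator displayed in [12]. Since the refresh rate is undefined at $x=0$, the state space is $\mathcal Z=(\mathbf R^d\setminus\{0\})\times\mathbf S$. It is the union of the compact sets
$$K_m=\{(x,v):1/m\le|x|\le m\},\qquad m=2,3,\ldots$$

We write $Z_t$ for the process and $P^t$ for its transition probabilities. Its generator is
$$\mathcal Af(x,v)=v\cdot\nabla_xf(x,v)+\lambda(x,v)\big[f(x,R_xv)-f(x,v)\big]+\frac{s}{|x|}\Big[\int f(x,w)\,\Psi(dw)-f(x,v)\Big].$$
A function $f$ is in the domain of the *extended generator* if $f(Z_t)-\int_0^t\mathcal Af(Z_u)\,du$ is a local martingale from every starting point. See [5] for this notion, and for Dynkin's formula and the strong Markov property of PDMP.

For a signed measure $\eta$, put $\|\eta\|_f=\sup_{|g|\le f}|\eta(g)|$; the case $f=1$ is $\|\eta\|_{TV}$. A set $K$ is *small* if, for some $t>0$, the measures $P^t(z,\cdot)$ with $z\in K$ all dominate one non-zero measure. We use the following general criterion of Douc, Fort and Guillin.

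**Proposition 1.** *Consider a strong Markov process with càdlàg paths on a locally compact separable metric space, with stationary distribution $\mu$ and an irreducible skeleton chain. Suppose a continuous function $V\ge1$ in the domain of its extended generator satisfies*
$$\mathcal AV\ \le\ -c\,V^{1-\alpha}+b\,\mathbf 1_K \tag{2}$$
*for some $\alpha\in(0,1)$, $b,c\in(0,\infty)$, and compact small set $K$. Then for every state $z$ and every $p\in[0,1)$,*
$$\lim_{t\to\infty}t^{(1-p)(1-\alpha)/\alpha}\,\|P^t(z,\cdot)-\mu\|_{V^{(1-\alpha)p}}=0.$$

This is [7, Theorems 3.10 and 3.11], in the numbering of the arXiv version, with $\phi(u)=cu^{1-\alpha}$ and inverse Young functions proportional to $u^{1-p}$ and $u^p$. The proof in [12] starts from the same criterion.

## 3. A Telescoping Generator Identity.

Write $C=C_{x,v}=(x\cdot v)/|x|$. For a function $W$ on $[-1,1]$, let $\overline W=\int W(C_{x,w})\,\Psi(dw)$, which does not depend on $x$. For real $\gamma,n$ and continuously differentiable $W$, define
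$$L_{\gamma,n}W(C)=\gamma\,C\,W(C)+(1-C^2)\,W'(C)+n\,C^+\big[W(-C)-W(C)\big],$$
$$M_{\gamma,n}W=L_{\gamma,n}W+s\,(\overline W-W).$$

**Lemma 2.** *If $f(x,v)=|x|^\gamma\,W(C_{x,v})$ with $W\in C^1[-1,1]$, then uniformly in $v$,*
$$\mathcal Af=|x|^{\gamma-1}\big[M_{\gamma,\,r+d}W(C)+o(1)\big]\quad\text{as }|x|\to\infty,$$
$$\mathcal Af=|x|^{\gamma-1}\big[M_{\gamma,\,0}W(C)+o(1)\big]\quad\text{as }|x|\to0.$$

**Proof.** We have $v\cdot\nabla_x|x|=C$ and $v\cdot\nabla_xC=(1-C^2)/|x|$. Hence motion and refreshes together contribute exactly $|x|^{\gamma-1}M_{\gamma,0}W(C)$. Reflections contribute
$$|x|^{\gamma-1}\cdot|x|\,\lambda(x,v)\,\big[W(C_{x,R_xv})-W(C)\big].$$
As $|x|\to0$, we have $|x|\lambda(x,v)\to0$. For $|x|>\Delta$, (1) gives $C_{x,R_xv}=-C$ and $|x|\lambda(x,v)=(r+d)\,C^+|x|^2/(1+|x|^2)$. ∎

The next lemma is the main step.

**Lemma 3.** *Suppose $\gamma(\gamma+d-1-n)<0$. Then for all sufficiently large $s$, there is $W\in C^1[-1,1]$ with $W\ge1$ and $\sup M_{\gamma,n}W<0$.*

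**Proof.** Write $L=L_{\gamma,n}$, and let
$$g=L1=\gamma\,C,\qquad h=Lg=\gamma\big[1+(\gamma-1)C^2-2n\,(C^+)^2\big].$$
Both functions are continuously differentiable, and neither depends on $s$. Under $\Psi$, the cosine $C$ is one coordinate of a uniform unit vector. It is therefore symmetric, $C^2$ has mean $1/d$, and $(C^+)^2$ has mean $1/(2d)$. Thus
$$\overline g=0,\qquad \overline h=\gamma(\gamma+d-1-n)/d<0.$$
For $W=1+g/s+h/s^2$, we obtain
$$M_{\gamma,n}W=\Big(g+\frac hs+\frac{Lh}{s^2}\Big)+\Big(-g+\frac{\overline h-h}{s}\Big)=\frac{\overline h}{s}+\frac{Lh}{s^2}.$$
The functions $g$, $h$ and $Lh$ are bounded. So for large $s$ we have $\sup M_{\gamma,n}W<0$ and $W\ge1/2$, and $2W$ is the required function. ∎

## 4. Convergence Rates.

**Theorem 4.** *Let $d\ge2$ and $0<a<r$, and let $\pi$ be a positive $C^1$ density satisfying (1). There is $s_0=s_0(a,r,d)$ such that, for every $s\ge s_0$, every $z\in\mathcal Z$ and every $p\in[0,1)$,*
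$$\lim_{t\to\infty}t^{(1-p)a}\,\|P^t(z,\cdot)-\mu\|_{V^{(1-\alpha)p}}=0, \tag{3}$$
*where $\alpha=1/(a+1)$ and $V$ is the drift function (5) below. The same limit holds in the $(1+|x|)^{ap}$-norm, and in particular*
$$\lim_{t\to\infty}t^a\,\|P^t(z,\cdot)-\mu\|_{TV}=0.$$
*For these $s$ and $z$, we also have*
$$\lim_{t\to\infty}t^{a'}\,\|P^t(z,\cdot)-\mu\|_{TV}=\infty\qquad\text{for every }a'>r. \tag{4}$$

**Proof.** Let $\beta=a+1$. Lemma 3 applies to both $(\gamma,n)=(\beta,\,r+d)$ and $(\gamma,n)=(-\frac12,\,0)$, since $\gamma(\gamma+d-1-n)$ equals $\beta(a-r)$ and $-\frac12(d-\frac32)$ respectively. For $s$ large, call the resulting functions $W_\infty$ and $W_0$, and set
$$V(x,v)=|x|^\beta\,W_\infty(C_{x,v})+|x|^{-1/2}\,W_0(C_{x,v}). \tag{5}$$
Then $V\ge\max(1,|x|)^\beta$. The second term serves only to keep the process away from the origin.

By Lemma 2, the first term dominates $\mathcal AV$ at infinity, and the second dominates it at the origin. So for some $\delta>0$,
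$$\mathcal AV\le-\delta|x|^{\beta-1}\quad\text{and}\quad V^{1-\alpha}=O(|x|^{\beta-1})\qquad\text{for large }|x|,$$
$$\mathcal AV\le-\delta|x|^{-3/2}\quad\text{and}\quad V^{1-\alpha}\le V=O(|x|^{-1/2})\qquad\text{for small }|x|.$$
Since $V$ and $\mathcal AV$ are bounded on each $K_m$, the drift condition (2) holds with $K=K_m$ for some $m$. Lemma 6 below supplies the remaining hypotheses of Proposition 1. As $(1-\alpha)/\alpha=a$, this proves (3). The version with weight $(1+|x|)^{ap}$ follows from $V^{1-\alpha}\ge\max(1,|x|)^a$.

For (4), a particle started at $x$ is within distance $t$ of $x$ at time $t$. Hence, by (1) and polar coordinates, there is $c'>0$ such that for all large $t$,
$$\|P^t(z,\cdot)-\mu\|_{TV}\ \ge\ \pi\{y:|y|>|x|+t\}\ \ge\ c'\,t^{-r}.\qquad ∎$$

We now recover [12, Theorem 8], with one value of $s$ serving for its whole range of orders.

**Corollary 5.** *Let $d\ge9$ and $r>(2\pi-1)d$, with the target as in Theorem 4, and put $a_*=(r+d)\sqrt{2\pi/d}-1$. For each sufficiently large $s$, there are a drift function $V$ and an exponent $\alpha$ such that (3) holds for all $a\le a_*$, $p\in[0,1)$ and $z\in\mathcal Z$. The lower bound (4) holds as well.*

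**Proof.** We have $r+d<2\pi r/(2\pi-1)<1.19\,r$ and $\sqrt{2\pi/d}<0.84$, so $a_*<r$. Also $a_*>0$, since $r+d>2\pi d$. Apply Theorem 4 with order $a_*$; lowering $a$ only decreases $t^{(1-p)a}$ for $t\ge1$. ∎

**Remark.** The drift function used in [12] for order $a$ lies between constant multiples of $(1+|x|)^{a+1}$. The norm there is thus equivalent to the $(1+|x|)^{ap}$-norm, which Theorem 4 covers. Also, in the version of [12] dated December 23, 2022, the proof ends with the order $(r+d)/\sqrt{2\pi d}-1$, which is smaller than the order $a_*$ in the statement. Corollary 5 establishes the stated order.

**Remark.** Any $s>4d(r+d)^2/(r-a)$ suffices in Theorem 4. For $(\gamma,n)=(\beta,r+d)$, each of $|h|$, $(1-C^2)|h'|$ and $|h(-C)-h(C)|$ is at most $2\beta n$. Hence $|Lh|\le2\beta n(\beta+1+n)\le4\beta n^2$, while $\overline h=-\beta(r-a)/d$. For $(\gamma,n)=(-\frac12,0)$, we have $|Lh|\le1$ and $\overline h\le-1/8$. In both cases such an $s$ also gives $|g|/s+|h|/s^2\le1/2$. For comparison, [12] takes $s$ close to $(r+d)/\sqrt{2\pi d}$; we make no claim about that value.

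## 5. Basic Properties of the Process.

It remains to check the routine hypotheses of Proposition 1. Part (a) below is the usual drift test for non-explosion [9]. Parts (b) and (c) adapt the arguments of [6, Lemmas 1 and 2] to our refresh rate.

**Lemma 6.** *Suppose the function $V$ in (5) satisfies $\mathcal AV\le b$ for some $b\in(0,\infty)$. Then:*

*(a) the process stays in $\mathcal Z$ and has finitely many jumps in finite time, and $V$ is in the domain of its extended generator;*

*(b) $\mu$ is stationary;*

*(c) each $K_m$ is small, and the skeleton chain $P^1$ is irreducible.*

**Proof.** (a) Start from $z\in K_m$, and let $\tau_m$ be the exit time from $K_m$. The jump rates are bounded on $K_m$ and $V$ is $C^1$, so $V(Z_t)-\int_0^t\mathcal AV(Z_u)\,du$, stopped at $\tau_m$, is a martingale. Since $V\ge\sqrt m$ on the boundary of $K_m$,
$$\mathbf P_z(\tau_m\le t)\le\frac{V(z)+bt}{\sqrt m}.$$
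Thus $\tau_m\to\infty$ almost surely, which proves (a).

(b) Let $q(x,v)=\lambda(x,v)+s/|x|$. Let $J$ be the kernel of jump rates, whose total mass is $q$, and let $Q^t$ be the sub-probability kernel of moving for time $t$ without a jump. The map $R_x$ is a $\Psi$-preserving involution with $\lambda(x,R_xv)=\lambda(x,-v)$, so $\mu J$ has $\mu$-density $q(x,-v)$. Since $q(x,-v)-q(x,v)=v\cdot\nabla\log\pi(x)$, the measure $\mu Q^t$ has $\mu$-density
$$G_t(x,v)=\frac{\pi(x-tv)}{\pi(x)}\,e^{-\int_0^tq(x-uv,\,v)\,du}=e^{-\int_0^tq(x-uv,\,-v)\,du}.$$
(Lines through the origin form a null set.) Likewise, $\mu JQ^t$ has $\mu$-density $q(x-tv,-v)\,G_t=-\partial_tG_t$. Therefore
$$\mu=\mu Q^t+\int_0^t\mu JQ^u\,du.$$

Now start the process from $\mu$, and let $\mu_k^t$ be the law of $Z_t$ restricted to the event of at most $k$ jumps. Then $\mu_0^t=\mu Q^t$, and splitting at the last jump gives $\mu_{k+1}^t=\mu Q^t+\int_0^t\mu_k^{t-u}JQ^u\,du$. By induction, $\mu_k^t\le\mu$. Letting $k\to\infty$ and using (a) gives $\mu P^t\le\mu$. Both are probability measures, so they are equal.

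(c) Let $\nu=\mathrm{Leb}\times\Psi$, fix $m$, and put $t=1/(2m)$. We first show that, for some $\epsilon>0$,
$$P^t\big((x,v),A\big)\ \ge\ \epsilon\;\nu\big(A\cap(B(x,t/2)\times\mathbf S)\big)\qquad\text{for all }(x,v)\in K_m\text{ and Borel }A. \tag{6}$$
Up to time $t$ the process stays in $K_{2m}$, where the jump rates are bounded above and the refresh rate is bounded below. Consider paths with exactly two jumps, both refreshes, at times $u<t/4$ and $u+\ell<t$, with new velocities $v_1$ and $w$. Put $\tau=t-u$ and $\xi=\ell v_1$. By polar coordinates, $(u,\xi,w)$ has a density with respect to $du\,d\xi\,\Psi(dw)$ which is bounded below on $\{0<u<t/4,\ |\xi|<\tau\}$, uniformly over $K_m$. The final state is $(x+uv+F(\xi),\,w)$, where
$$F(\xi)=\xi+(\tau-|\xi|)\,w.$$
The image of $B(0,\tau)$ under $F$ contains $B(0,\tau)$. Indeed, if $|y|<\tau$, the intermediate value theorem gives $\sigma\in(0,\tau]$ with $\sigma+|y-\sigma w|=\tau$, and then $F(y-\sigma w)=y$. As $F$ is $2$-Lipschitz, each Borel subset of $B(0,\tau)$ has a preimage in $B(0,\tau)$ of at least $2^{-d}$ times its volume. Since $B(x+uv,\tau)\supseteq B(x,t/2)$, integrating over $u$ and $w$ proves (6).

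The annulus $D=\{1/m\le|x|\le m\}$ is compact, and it is connected because $d\ge2$. So for some multiple $N$ of $2m$, any two points of $D$ are joined by a chain of $N$ steps in $D$, each shorter than $t/4$. Moving the intermediate points by less than $t/8$ keeps all steps shorter than $t/2$, and the volume of $D\cap B(y,t/8)$ is bounded below for $y\in D$. Iterating (6) therefore gives $\epsilon'>0$ with
$$P^{Nt}(z,A)\ \ge\ \epsilon'\,\nu(A\cap K_m)\qquad\text{for all }z\in K_m\text{ and Borel }A.$$
Hence $K_m$ is small. Since $Nt$ is an integer and the sets $K_m$ increase to $\mathcal Z$, the chain $P^1$ is $\nu$-irreducible. ∎
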